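# A short proof of the convergence rates of the maximum pairwise-rank-likelihood estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the maximum pairwise rank likelihood estimator for the semiparametric transformation model. Yu, Li, Chen, Yuan, and Qin (2021) proved that the fitted comparison probabilities and the regression coefficients converge at the rate $n^{-1/3}$. Their proof rests on bracketing entropy, empirical process inequalities, and a separate consistency argument. We give an elementary proof that needs none of these. It splits the likelihood over the level sets of the fit, which are half-spaces, and then applies a moment bound and a union bound. It uses fewer conditions and yields the rate $n^{-\kappa}$ for every $\kappa<1/2$. As a complement, we replace the union bound by a textbook maximal inequality and obtain the rate $n^{-1/2}$, which those authors conjectured for the coefficients.

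## 1 Introduction

In this paper, we study convergence rates in the linear transformation model. The data $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, are independent and identically distributed (i.i.d.) and satisfy
$$H(Y_i)=X_i^T\beta_0+\epsilon_i. \tag{1}$$
Here $H$ is an unknown strictly increasing function, $\beta_0\in\mathbb R^p$ is an unknown unit vector, and the error $\epsilon_i$ is independent of $X_i$. The distribution function $F_0$ of $\epsilon_1-\epsilon_2$ is also unknown. When $F_0$ is continuous,
$$P(Y_1>Y_2\mid X_1,X_2)=F_0\big((X_1-X_2)^T\beta_0\big), \tag{2}$$
so pairwise comparisons of the responses eliminate $H$.

Such comparisons underlie the maximum rank correlation estimator (Han 1987; Sherman 1993). Yu et al. (2021) used (2) to estimate $\beta_0$ and $F_0$ jointly through a pairwise rank likelihood. Their main result for this estimator, their Theorem 1, gives the rate $n^{-1/3}$. Their Remark 6 conjectures that this is not sharp for the coefficients and suggests $n^{-1/2}$. Their other two theorems concern a different, score-based estimator, which we do not consider.

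We give a short proof of their Theorem 1 that uses no empirical process theory. A separate argument, which that proof does not need, confirms the conjecture.

Section 2 describes the existing proof and the ideas that we borrow. Section 3 defines the estimator and outlines our approach. Section 4 states the results, and Section 5 discusses them. The Appendix lists the conditions, and complete proofs follow in the supplementary material.

## 2 Existing Methods

### 2.1 Entropy-based proofs

The only proof of the theorem that we know is the original one. It starts from a Hellinger-type inequality and bounds the bracketing entropy of several classes built from monotone functions. It then applies Lemma 5.13 of van de Geer (2000) in each argument of the pairwise kernel, together with a further maximal inequality. The rate for the coefficients requires a Wald-type consistency proof, a Taylor expansion, and an eigenvalue computation. For independent observations, Balabdaoui et al. (2019) obtained the same rate in the monotone single index model.

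### 2.2 Level sets and ranking

Writing a loss as a mixture of threshold losses goes back to Schervish (1989); see also Ehm et al. (2016). Polonik (1998) and Jordan et al. (2022) analyzed order-restricted estimators through their level sets. Our Lemma 1 combines this device with the usual one of averaging the fit with the truth (van de Geer 2000).

The work closest to our argument is Clémençon et al. (2008). They showed that empirical ranking rules converge quickly when the variance of the linear part of a U-statistic is controlled by the excess risk. Under a bounded density condition, they verified such control with every exponent below one. Our Lemma 2 is a bound of this kind with exponent one, proved by the truncation argument of Mammen and Tsybakov (1999).

Lemma 3 is a classical moment computation (Hoeffding 1948; Serfling 1980). The proof of the root-$n$ rate uses envelopes and dyadic shells as in Kim and Pollard (1990). Its Lemma 6 is a variant of known U-process inequalities (Nolan and Pollard 1987; Chen and Kato 2020). We prove all the lemmas below.

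## 3 The Estimator and the Proposed Method of Proof

### 3.1 Pairwise rank likelihood estimation

Let $\mathcal B$ be a compact set of unit vectors containing $\beta_0$, and let $\mathcal F$ be the set of nondecreasing functions from $\mathbb R$ to $[0,1]$. With $0\log 0=0$, the pairwise rank log-likelihood is
$$\ell(\beta,F)=\sum_{i\ne j}\Big[I(Y_i>Y_j)\log F\big((X_i-X_j)^T\beta\big)+I(Y_i\le Y_j)\log\big\{1-F\big((X_i-X_j)^T\beta\big)\big\}\Big].$$
The estimator $(\widehat\beta,\widehat F)$ is any maximizer over $\mathcal B\times\mathcal F$. We use only the inequality
$$\ell(\widehat\beta,\widehat F)\ge \ell(\beta_0,F_0). \tag{3}$$

### 3.2 Reduction to half-spaces

However irregular $\widehat F$ may be, each level set $\{v:\widehat F(v^T\widehat\beta)>s\}$ is a half-space. Both the likelihood comparison and the squared error can be written as integrals over $s$. It is therefore enough to treat one level at a time, where there are only $p+1$ parameters.

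At each level, the variance is controlled by the loss. A union bound over a grid of half-spaces then costs an arbitrarily small power of $n$. Finally, a deterministic inequality transfers the rate to $\widehat\beta$.

## 4 Asymptotic Properties

Put $V=X_1-X_2$, and let $P_V$ be its law. The distance used by Yu et al. (2021) is
$$D(\beta,F)=\Big[\int\{F(v^T\beta)-F_0(v^T\beta_0)\}^2\,dP_V(v)\Big]^{1/2}.$$

**Theorem 1.** *Suppose that Conditions 0–3, 5, and 6 of the Appendix hold. Then, for every $\kappa<1/2$,*

*(a) $D(\widehat\beta,\widehat F)=O_p(n^{-\kappa})$;*

*(b) $\widehat\beta-\beta_0=O_p(n^{-\kappa})$.*

**Remark 1.** The case $\kappa=1/3$ is Theorem 1 of Yu et al. (2021). Their identifiability assumption, Condition 4, is not needed, and Part (a) does not use Condition 6.

The next theorem reaches the endpoint $\kappa=1/2$ and confirms their conjecture.

**Theorem 2.** *Under the conditions of Theorem 1, there is a constant $C$ such that, for all $n\ge2$,*
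$$E\,D^2(\widehat\beta,\widehat F)+E\|\widehat\beta-\beta_0\|^2\le C/n.$$

**Remark 2.** The proofs bound the errors by measurable random variables that do not depend on which pair satisfying (3) is chosen. If the choice is not measurable, the statements hold in outer probability and outer expectation.

## 5 Discussion

The rate $n^{-1/3}$ is typical of isotonic estimation from independent observations, but pairs behave differently. With independent observations, the noise contributed by a slab of width $u$ has order $(u/n)^{1/2}$. With all pairs, each observation is averaged over its partners, and the leading term has order $u\,n^{-1/2}$. Balancing these against a loss of order $u^2$ gives $n^{-1/3}$ and $n^{-1/2}$, respectively. Lemma 2 makes this gain precise. We have not studied the limiting distribution of $\widehat\beta$.

## Appendix: Technical Conditions

These are the conditions of Yu et al. (2021), with their numbering and their normalization $\|\beta\|=1$. Write $\mathcal X$ for the support of $X_1$ and $\mathcal V=\mathcal X-\mathcal X$.

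**Condition 0.** The function $H$ increases strictly on the support of $Y_1$, and $\epsilon_i$ is independent of $X_i$.

**Condition 1.** The sets $\mathcal B$ and $\mathcal X$ are compact.

**Condition 2.** The distribution functions of $X_1^T\beta$, $\beta\in\mathcal B$, have a common Lipschitz constant.

**Condition 3.** $\inf\{F_0(v^T\beta):v\in\mathcal V,\ \beta\in\mathcal B\}>0$.

**Condition 4** (not used here). The only pair $(\beta,F)$, with $F$ a distribution function, such that $F(v^T\beta)=F_0(v^T\beta_0)$ on $\mathcal V$ is $(\beta_0,F_0)$.

**Condition 5.** $F_0''$ exists and is bounded, and $\inf\{F_0'(v^T\beta):v\in\mathcal V,\ \beta\in\mathcal B\}>0$.

**Condition 6.** Let $\Sigma(\gamma)=\operatorname{var}\{V-E(V\mid V^T\gamma)\}$. There are $\eta_0,\lambda>0$ such that the second smallest eigenvalue of $\Sigma(\gamma)$ is at least $\lambda$ for all unit vectors $\gamma$ with $\|\gamma-\beta_0\|\le\eta_0$. (This presupposes $p\ge 2$.)

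---

# Supplementary Material

## S1 Notation and Some Preliminary Results

Constants denoted by $C$ or implied by $\lesssim$ depend only on the model, and never on $n$ or on the level $s$. We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable. Put
$$K=\max_{v\in\mathcal V}\|v\|,\qquad \Delta=I(Y_1>Y_2),\qquad g_0(v)=F_0(v^T\beta_0),\qquad \widehat g(v)=\widehat F(v^T\widehat\beta),$$
and $\widehat D=D(\widehat\beta,\widehat F)$.

For a bounded kernel $f=f(Z_1,Z_2)$, let
$$\mathbb U_nf=\frac1{n(n-1)}\sum_{i\ne j}f(Z_i,Z_j),\qquad \sigma^2(f)=\sum_{i=1}^2E\big[\{E(|f|\mid Z_i)\}^2\big],$$
and let $\mathbb P^2f$ be the integral of $f$ under the law of $(Z_1,Z_2)$. The functional $\sigma$ is a seminorm and is monotone in $|f|$.

Functions on $\mathcal V$ are regarded as kernels by evaluating them at $V$; for example, $1_B=I(V\in B)$. All sets below are Borel subsets of $\mathcal V$. Let $\mathcal H$ be the class of half-spaces $\{v^T\beta>t\}$ and $\{v^T\beta\ge t\}$ with normal $\beta\in\mathcal B$ and $|t|\le K$. It contains $\emptyset$, $\mathcal V$, and the level sets
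$$A_s=\{g_0>s\},\qquad \widehat A_s=\{\widehat g>s\},\qquad 0\le s\le1.$$

The conditions give a constant $c>0$ such that
$$E(\Delta\mid X_1,X_2)=g_0(V),\qquad c\le g_0\le 1-c, \tag{S.1}$$
$$|g_0(v)-g_0(w)|\ge c\,|(v-w)^T\beta_0|\qquad(v,w\in\mathcal V), \tag{S.2}$$
$$P(t\le V^T\beta\le t+u\mid Z_i)\lesssim u\qquad(\beta\in\mathcal B,\ t\in\mathbb R,\ u\ge0,\ i=1,2). \tag{S.3}$$
Indeed, (S.1) follows from (2), Condition 3, and the symmetry $g_0(-v)=1-g_0(v)$. By Condition 5, $F_0'$ is bounded away from zero within some fixed distance $\eta$ of the points $v^T\beta_0$. Hence $|g_0(v)-g_0(w)|\gtrsim\min\{\eta,|(v-w)^T\beta_0|\}$, and (S.2) follows because $\mathcal V$ is bounded. Finally, (S.3) is Condition 2 applied to the other observation.

## S2 Proof of Theorem 1

We begin with Part (a), which rests on Lemmas 1–3. For $s\in[0,1]$, define
$$\mu_s(B)=\mathbb P^2(|g_0-s|\,1_B),\qquad R_s(A)=\mu_s(A\triangle A_s),$$
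$$k_s=\frac{\Delta}{s+g_0}-\frac{1-\Delta}{2-s-g_0},\qquad f_{s,A}=k_s\,(1_A-1_{A_s}).$$
By (S.1), $|k_s|\le 1/c$. The first lemma is the reduction to half-spaces.

**Lemma 1.** *For all $s$ and $A$, we have $\mathbb P^2f_{s,A}\le-R_s(A)$. Moreover,*
$$\frac{\widehat D^2}{4}\le\int_0^1\Big\{\mathbb U_nf_{s,\widehat A_s}+\frac12R_s(\widehat A_s)\Big\}\,ds. \tag{S.4}$$

*Proof.* By (S.1),
$$E(k_s\mid X_1,X_2)=\frac{g_0-s}{(s+g_0)(2-s-g_0)},$$
and the denominator lies in $(0,1]$. Since $(g_0-s)(1_A-1_{A_s})=-|g_0-s|\,1_{A\triangle A_s}$, the first claim follows.

Let $L(u)=\Delta\log u+(1-\Delta)\log(1-u)$. The derivative of $L\{(s+g_0)/2\}$ in $s$ is $k_s$, so
$$\int_0^1f_{s,\widehat A_s}\,ds=\int_{g_0}^{\widehat g}k_s\,ds=L\Big(\frac{\widehat g+g_0}{2}\Big)-L(g_0)\ge\frac{L(\widehat g)-L(g_0)}2$$
by concavity. Thus (3) gives $\int_0^1\mathbb U_nf_{s,\widehat A_s}\,ds\ge0$.

The integral of $|g_0-s|$ over the interval between $g_0$ and $\widehat g$ is $(\widehat g-g_0)^2/2$. Hence $\int_0^1R_s(\widehat A_s)\,ds=\widehat D^2/2$, and (S.4) follows. ∎

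The second lemma bounds the variance by the loss.

**Lemma 2.** *For all $s$ and $B$, we have $\sigma^2(1_B)\lesssim\mu_s(B)$.*

*Proof.* Fix $i\in\{1,2\}$. By (S.2) and (S.3), there is a constant $C_0$ such that $P(|g_0(V)-s|\le u\mid Z_i)\le C_0u$ for all $u\ge0$. Put $b=P(V\in B\mid Z_i)$ and take $u=b/(2C_0)$. Then
$$E(|g_0-s|\,1_B\mid Z_i)\ge u(b-C_0u)=\frac{b^2}{4C_0}.$$
Take expectations and sum over $i$. ∎

The third lemma concerns a single kernel.

**Lemma 3.** *If $|f|\le M$ and $q$ is a positive integer, then*
$$\big\|(\mathbb U_nf-\mathbb P^2f)^2\big\|_q\le \frac{C_{q,M}}n\Big\{\sigma^2(f)+\frac1n\Big\}.$$

*Proof.* Put $f_i(Z_i)=E(f\mid Z_i)-\mathbb P^2f$ for $i=1,2$, and $f_{12}=f-\mathbb P^2f-f_1(Z_1)-f_2(Z_2)$. With $a=f_1+f_2$,
$$\mathbb U_nf-\mathbb P^2f=\frac1n\sum_ia(Z_i)+\frac1{n(n-1)}\sum_{i\ne j}f_{12}(Z_i,Z_j).$$
Here $Ea=0$ and $Ea^2\le2\sigma^2(f)$, while $f_{12}$ has mean zero in each argument. Both $a$ and $f_{12}$ are bounded by $4M$.

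Expand the $2q$th moment of each of the two sums. A term vanishes if some index occurs in it exactly once.

For the first sum, a surviving term has $d\le q$ distinct indices. There are $O(n^d)$ such terms, each of size $O(\sigma^{2d}(f))$. The moment is therefore $O(\{1+n\sigma^2(f)\}^q)$.

For the second sum, a surviving term has at most $2q$ distinct indices in its $4q$ positions. The moment is therefore $O(n^{2q})$.

These constants depend only on $q$ and $M$. Hence $\|\mathbb U_nf-\mathbb P^2f\|_{2q}=O(n^{-1}\{1+n\sigma^2(f)\}^{1/2})$, which is the claim. ∎

*Proof of Part (a).* Choose a $1/n$-net $(\beta_l,t_l)$, $l=1,\ldots,N$, in $\mathcal B\times[-K,K]$, with $N\lesssim n^{p+1}$. Put
$$B_l=\{v^T\beta_l>t_l\},\qquad S_l=\{|v^T\beta_l-t_l|\le(K+1)/n\},$$
$$h_{s,l}=f_{s,B_l}+c^{-1}1_{S_l},\qquad W_{s,l}=(\mathbb U_n-\mathbb P^2)h_{s,l},\qquad r_{s,l}=R_s(B_l)+1/n.$$
By (S.3), both $\mathbb P^21_{S_l}$ and $\sigma(1_{S_l})$ are $O(1/n)$. Lemmas 1 and 2 therefore give
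$$\mathbb P^2h_{s,l}\le-r_{s,l}+C/n,\qquad \sigma^2(h_{s,l})\lesssim r_{s,l}.$$
By Lemma 3, $\|W_{s,l}^2/r_{s,l}\|_q\le C_q/n$.

Every $A\in\mathcal H$ satisfies $A\triangle B_l\subset S_l$ for some $l$. For this $l$, we have $f_{s,A}\le h_{s,l}$ and $R_s(A)\le r_{s,l}+C/n$. Consequently,
$$\mathbb U_nf_{s,A}+\frac12R_s(A)\le W_{s,l}-\frac{r_{s,l}}2+\frac Cn\le\frac{W_{s,l}^2}{2r_{s,l}}+\frac Cn .$$
Insert this in (S.4) and use the union bound in the form $E\max_l|\xi_l|\le(\sum_lE|\xi_l|^q)^{1/q}$. This gives
$$E\widehat D^2\lesssim\frac1n+\int_0^1E\max_l\frac{W_{s,l}^2}{r_{s,l}}\,ds\le \frac{1+C_qN^{1/q}}{n}=O\big(n^{-1+(p+1)/q}\big).$$
Since $q$ is arbitrary, Part (a) follows. The choice $q=3(p+1)$ gives $\kappa=1/3$. ∎

Part (b) follows from Part (a) and the next lemma. Yu et al. (2021) bound $D$ from below by conditioning on $V^T\widehat\beta$, which requires consistency first. We condition on a direction between $\beta_0$ and $\beta$. Monotonicity then gives a bound for all $\beta$ at once.

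**Lemma 4.** *For every unit vector $\beta$ and every $F\in\mathcal F$, we have $\|\beta-\beta_0\|\lesssim D(\beta,F)$.*

*Proof.* Write $\beta=\beta_0\cos\theta+e\sin\theta$, where $\theta\in[0,\pi]$ and $e$ is a unit vector orthogonal to $\beta_0$. Let $\phi=\theta\min(1/2,\eta_0/\pi)$, and define the orthonormal vectors
$$\gamma=\beta_0\cos\phi+e\sin\phi,\qquad u=-\beta_0\sin\phi+e\cos\phi.$$
Then $\|\gamma-\beta_0\|\le\phi\le\eta_0$. Since $\Sigma(\gamma)\gamma=0$, Condition 6 gives $u^T\Sigma(\gamma)u\ge\lambda$.

Let $V'$ be a conditionally independent copy of $V$ given $V^T\gamma$, and put $\xi=(V-V')^Tu$. Then $E\xi^2=2u^T\Sigma(\gamma)u\ge2\lambda$. Because $(V-V')^T\gamma=0$,
$$(V-V')^T\beta_0=-\xi\sin\phi,\qquad (V-V')^T\beta=\xi\sin(\theta-\phi).$$
The product of these two increments is nonpositive, and both $F$ and $F_0$ are nondecreasing. Hence $d(v)=F(v^T\beta)-g_0(v)$ satisfies
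$$|d(V)-d(V')|\ge|g_0(V)-g_0(V')|\ge c\,|\xi|\sin\phi$$
by (S.2). Taking $L_2$ norms and using $0\le\phi\le\pi/2$, we obtain
$$2D(\beta,F)\ge c\sqrt{2\lambda}\,\sin\phi\gtrsim\theta\ge\|\beta-\beta_0\|. \qquad ∎$$

The proof of Theorem 1 is complete.

## S3 Proof of Theorem 2

We keep Lemmas 1, 2, and 4 and replace the grid argument. We use two standard facts from van der Vaart and Wellner (1996).

**(V1)** (Theorem 2.6.4, applied to half-spaces.) For every probability measure $\tau$ on $\mathbb R^p$ and $0<\varepsilon<1$, the indicators of half-spaces can be covered by $(C/\varepsilon)^C$ balls of radius $\varepsilon$ in $L_1(\tau)$. Here $C$ depends only on $p$.

**(V2)** (Theorem 2.14.1.) Let $\mathcal G$ be a countable class of measurable functions with envelope $b$. With $N$ denoting the covering number, put
$$J=\sup_\nu\int_0^1\big\{1+\log N(\varepsilon\|b\|_{L_2(\nu)},\mathcal G,L_2(\nu))\big\}^{1/2}d\varepsilon,$$
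where $\nu$ ranges over finitely supported probability measures with $\|b\|_{L_2(\nu)}>0$. If $\mathbb P_m$ is the empirical measure of $m$ independent draws from $\mathbb P$, then
$$E\sup_{g\in\mathcal G}|(\mathbb P_m-\mathbb P)g|^4\le CJ^4m^{-2}E(\mathbb P_mb^2)^2,$$
with $C$ universal.

We first show that all half-spaces close to $A_s$ agree with it outside one small set.

**Lemma 5.** *For $s\in[0,1]$ and $r>0$, there is a set $S_{s,r}$ with $\sigma(1_{S_{s,r}})\lesssim r$ and the following property. If $A\in\mathcal H$ has normal $\beta$ and $R_s(A)+\|\beta-\beta_0\|^2\le r^2$, then $A\triangle A_s\subset S_{s,r}$.*

*Proof.* Put $B(t)=\{w\in A_s:w^T\beta_0<t\}$. By left continuity, there is a largest $t^*\le K$ with $\mu_s(B(t^*))\le r^2$.

Let $A$ be as stated, take $v\in A_s\setminus A$, and set $t=v^T\beta_0-2Kr$. Every $w\in B(t)$ has $w^T\beta<v^T\beta$, so $w\notin A$. Thus $\mu_s(B(t))\le R_s(A)\le r^2$, and hence $t\le t^*$. This shows that
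$$A_s\setminus A\subset B(t^*)\cup\{t^*\le v^T\beta_0\le t^*+2Kr\}.$$
The right side does not depend on $A$. Its indicator has $\sigma\lesssim r$ by Lemma 2 and (S.3).

For $A\setminus A_s$, argue in the same way with the sets $\{w\notin A_s:w^T\beta_0>t\}$, using the smallest $t\ge-K$ at which their $\mu_s$-measure is at most $r^2$. Let $S_{s,r}$ be the union of the two resulting sets. ∎

Both thresholds in this proof are monotone in $s$, so $1_{S_{s,r}}(v)$ is jointly measurable in $(s,v)$.

Next, put
$$\Gamma(k,S)=\sup_A|(\mathbb U_n-\mathbb P^2)(k1_{A\cap S})|,$$
where $A$ ranges over the countably many open half-spaces with rational coefficients. Each indicator in $\mathcal H$ is a pointwise limit of such indicators. Hence $\Gamma(k,S)$ also bounds the supremum over $\mathcal H$.

**Lemma 6.** *If $|k|\le1$, then $\|\Gamma(k,S)\|_4\lesssim n^{-1/2}\sigma(1_S)+n^{-1}$ for every set $S$.*

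*Proof.* Let $\mathbb P$ be the law of $Z_1$ and $m=\lfloor n/2\rfloor$. Let $\mathbb P_m$ and $\mathbb P_m'$ be the empirical measures of the first $m$ and the next $m$ observations. Since $\mathbb U_n$ is the average of $\mathbb P_m\otimes\mathbb P_m'$ over all permutations of the sample, Minkowski's inequality allows us to replace $\mathbb U_n-\mathbb P^2$ by
$$(\mathbb P_m-\mathbb P)\otimes\mathbb P_m'+\mathbb P\otimes(\mathbb P_m'-\mathbb P). \tag{S.5}$$

For a fixed probability measure $Q$, put
$$g_A(z)=\int(k1_{A\cap S})(z,z')\,dQ(z'),\qquad b_Q(z)=\int1_S(z,z')\,dQ(z').$$
Then $|g_A|\le b_Q\le1$. For any $\nu$ as in (V2),
$$\int(g_A-g_{A'})^2d\nu\le\iint b_Q(z)\,1_{(A\triangle A')\cap S}(z,z')\,dQ(z')\,d\nu(z)=\tau(A\triangle A')\int b_Q^2\,d\nu.$$
Here $\tau$ is the law of $V$ under the probability measure proportional to $b_Q(z)1_S(z,z')\,dQ(z')\,d\nu(z)$. By (V1), the class $\{g_A\}$ with envelope $b_Q$ has $J\lesssim1$. Since $\operatorname{var}(\mathbb P_mb_Q^2)\le\mathbb Pb_Q^2/m$, (V2) gives
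$$E\sup_A|(\mathbb P_m-\mathbb P)g_A|^4\lesssim m^{-2}\big(\mathbb Pb_Q^2+m^{-1}\big)^2. \tag{S.6}$$

For the first term of (S.5), condition on $\mathbb P_m'$ and take $Q=\mathbb P_m'$. We have
$$\mathbb Pb_Q^2\le2\sigma^2(1_S)+2\,\mathbb P(b_Q-b_{\mathbb P})^2.$$
For each $z$, the variable $m\,b_Q(z)$ is binomial with mean $m\,b_{\mathbb P}(z)$. Therefore
$$E\{\mathbb P(b_Q-b_{\mathbb P})^2\}^2\le\sup_zE\{b_Q(z)-b_{\mathbb P}(z)\}^4\le3m^{-2}.$$
The right side of (S.6) thus has expectation $\lesssim m^{-2}\{\sigma^4(1_S)+m^{-2}\}$, as required.

For the second term of (S.5), interchange the two arguments and apply (S.6) with $Q=\mathbb P$. ∎

*Proof of Theorem 2.* By Lemma 4, there is a constant $a\in(0,1/2]$ with $a\|\widehat\beta-\beta_0\|^2\le\widehat D^2/8$. Put $\rho_s^2=R_s(\widehat A_s)+\|\widehat\beta-\beta_0\|^2$. The two claims of Lemma 1 give
$$\frac{\widehat D^2}8\le\int_0^1\big\{(\mathbb U_n-\mathbb P^2)f_{s,\widehat A_s}-a\rho_s^2\big\}\,ds. \tag{S.7}$$

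For $j\ge0$, let $r_j=2^jn^{-1/2}$ and $\Phi_{s,j}=2\Gamma(k_s,S_{s,r_j})$. Lemma 6, applied to $ck_s$, and Lemma 5 give $E\Phi_{s,j}^4\lesssim r_j^4/n^2$.

Fix $s$, let $j$ be the least index with $\rho_s\le r_j$, and write $S=S_{s,r_j}$. Then $\rho_s^2\ge r_j^2/4-1/n$. By Lemma 5, $f_{s,\widehat A_s}=k_s(1_{\widehat A_s\cap S}-1_{A_s\cap S})$. The integrand in (S.7) is therefore at most
$$\frac an+\Phi_{s,j}-\frac{ar_j^2}4\le\frac an+\sum_{i\ge0}\frac{\Phi_{s,i}^4}{(ar_i^2/4)^3},$$
where we used $x-y\le x^4/y^3$ for $x\ge0$ and $y>0$. Integrating over $s$ and taking expectations gives
$$E\widehat D^2\lesssim\frac1n+\sum_{i\ge0}\frac1{n^2r_i^2}\lesssim\frac1n.$$
Lemma 4 gives the same bound for $E\|\widehat\beta-\beta_0\|^2$. ∎
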